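# A short proof of the quadrature error bound for data-driven balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bound of Gosea, Gugercin, and Beattie for quadrature-based balanced truncation. In suitable orthonormal bases, quadrature error only rescales the rows and columns of the matrix used for balancing, and one scalar identity controls the effect. No perturbation theory for Cholesky factors is needed, and the bound improves. Consider a stable system of order $n$ and two quadrature rules with at least $n$ nodes each. Suppose the Frobenius error in each Gramian is at most $\varepsilon<1/2$ times that Gramian's smallest singular value. Then the data matrix lies within $\varepsilon\sigma_1$, in Frobenius norm, of an isometric copy of its exact counterpart, where $\sigma_1$ is the largest Hankel singular value. The Euclidean error in the Hankel singular values obeys the same bound, and equality can occur.

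**Keywords:** Balanced truncation, numerical quadrature, Gramians, Hankel singular values, multiplicative perturbation.

## 1 Introduction

Model reduction replaces a large dynamical system by a small one with nearly the same response. Balanced truncation (BT) [9] does so by ranking states according to the Hankel singular values. These are ordinarily computed from factors of two Gramians, and so from a state-space realization.

Gosea, Gugercin, and Beattie [3] showed that samples of the transfer function can take the place of the realization. Their method, QuadBT, rests on two results. First, when the Gramians are replaced by quadrature sums, the matrices needed for BT can be written in terms of the samples [3, Props. 3.1 and 3.3]. Second, sufficiently accurate quadrature nearly reproduces the matrix on which balancing is based, up to isometries, and with it the Hankel singular values [3, Prop. 3.2].

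The first result is algebraic. The second is proved in [3] by means of Sun's perturbation theorem for the Cholesky factorization [12] and Lidskii's majorization theorem. Reiter and Werner [11, Thm. 4] carry that argument over to second-order systems, and we know of no other proof. Zhang and Li [14] and Padovan [10] study balancing with inexact Gramians under different hypotheses.

In this note we prove both results, using no matrix theory beyond the singular value decomposition (SVD). Our contribution is the proof of the error bound. We *divide* the approximate Gramian factor by the exact one and take an SVD of the quotient. This supplies the isometries and leaves a diagonal scaling, which can be estimated entry by entry. Viewing an error as a multiplicative factor is a standard idea in relative perturbation theory [1, 4, 5, 6]. Here it shortens the proof and also yields the optimal constant.

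We fix notation in §2, and give the proofs and a comparison with earlier work in §3. Sharpness and some immediate extensions are treated in §4, and §5 concludes. An appendix after the bibliography proves the one classical singular value inequality that we use.

## 2 Balanced Truncation

Consider the single-input, single-output system

$$
E\dot x=Ax+bu,\qquad y=c^Tx,
$$

with $E,A\in\mathbb R^{n\times n}$ and $b,c\in\mathbb R^n$. Throughout, $E$ is invertible and every eigenvalue of $E^{-1}A$ has negative real part. The transfer function is $H(z)=c^T(zE-A)^{-1}b$. Its first two Markov parameters are $M_0=c^TE^{-1}b$ and $M_1=c^TE^{-1}AE^{-1}b$.

Define the column and row vectors

$$
r(z)=(zE-A)^{-1}b,\qquad \ell(z)=c^T(zE-A)^{-1},
$$

with the conventions $r(\infty)=E^{-1}b$ and $\ell(\infty)=c^TE^{-1}$. The Gramians are

$$
P=\frac1{2\pi}\int_{-\infty}^{\infty}r(\mathrm i\omega)\,r(\mathrm i\omega)^*\,d\omega=UU^T,
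\qquad
Q=\frac1{2\pi}\int_{-\infty}^{\infty}\ell(\mathrm i\omega)^*\,\ell(\mathrm i\omega)\,d\omega=LL^T,
$$

where $U,L\in\mathbb R^{n\times n}$ are any square factors. The *Hankel singular values* $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $L^TEU$. BT forms its reduced model by compressing $L^TAU$, $L^Tb$, and $c^TU$ with the leading singular triplets of $L^TEU$.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. An *isometry* is a matrix $\Psi$ with $\Psi^*\Psi=I$. Multiplying on the left by an isometry, or on the right by the adjoint of one, preserves the nonzero singular values and hence both norms.

## 3 A Rescaling Argument for Data-Driven Balancing

### 3.1 The data matrices

Choose nodes $\lambda_1,\dots,\lambda_{N_p}$ and $\mu_1,\dots,\mu_{N_q}$ in $\mathrm i\mathbb R\cup\{\infty\}$, with nonnegative weights $\rho_j^2$ and $\phi_k^2$. Let $\widetilde U$ have columns $\rho_j\,r(\lambda_j)$, and let $\widetilde L^*$ have rows $\phi_k\,\ell(\mu_k)$. The quadrature approximations of the Gramians are then

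$$
\widetilde P=\widetilde U\widetilde U^*,\qquad \widetilde Q=\widetilde L\widetilde L^*.
$$

QuadBT performs BT with $\widetilde{\mathbb L}=\widetilde L^*E\widetilde U$, $\widetilde{\mathbb M}=\widetilde L^*A\widetilde U$, $\widetilde L^*b$, and $c^T\widetilde U$. All four are determined by data.

**Proposition 3.1** ([3, Props. 3.1 and 3.3])**.** *Put $h(z)=H(z)$ for finite $z$, and $h(\infty)=M_0$. Then $(\widetilde L^*b)_k=\phi_kh(\mu_k)$ and $(c^T\widetilde U)_j=\rho_jh(\lambda_j)$. Moreover, $\widetilde{\mathbb L}_{kj}=\phi_k\rho_j\,e$ and $\widetilde{\mathbb M}_{kj}=\phi_k\rho_j\,a$, where $e$ and $a$ depend on $\mu=\mu_k$ and $\lambda=\lambda_j$ as follows.*

| Nodes $\mu,\lambda$ | $e$ | $a$ |
|---|---|---|
| finite and distinct | $-\dfrac{H(\mu)-H(\lambda)}{\mu-\lambda}$ | $-\dfrac{\mu H(\mu)-\lambda H(\lambda)}{\mu-\lambda}$ |
| one infinite, the other a finite $z$ | $H(z)$ | $zH(z)-M_0$ |
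| both infinite | $M_0$ | $M_1$ |
| both equal to a finite $z$ | $-H'(z)$ | $-H(z)-zH'(z)$ |

*Proof.* By definition, $\ell(z)b=c^Tr(z)=h(z)$, $e=\ell(\mu)Er(\lambda)$, and $a=\ell(\mu)Ar(\lambda)$. The equations defining $r(\lambda)$ and $\ell(\mu)$ therefore give

$$
\lambda e-a=h(\mu),\qquad \mu e-a=h(\lambda).
$$

Here the first equation is replaced by $e=h(\mu)$ if $\lambda=\infty$, and the second by $e=h(\lambda)$ if $\mu=\infty$. Solving this pair gives the first two rows. The third row is the definition of $M_0$ and $M_1$, and the fourth is a limit of the first. ∎

### 3.2 Bounding the quadrature error

Let $\widetilde\sigma_1\ge\dots\ge\widetilde\sigma_n$ be the $n$ largest singular values of $\widetilde{\mathbb L}$, whose rank is at most $n$. Our main result is the following.

**Proposition 3.2.** *Let $N_p,N_q\ge n$, let $\delta\in(0,1)$, and put $\varepsilon=\delta/(1+\delta)$. Assume that*

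$$
\|\widetilde P-P\|_F\le\varepsilon\,\sigma_{\min}(P),\qquad
\|\widetilde Q-Q\|_F\le\varepsilon\,\sigma_{\min}(Q). \tag{1}
$$

*Then there are isometries $\Psi_p\in\mathbb C^{N_p\times n}$ and $\Psi_q\in\mathbb C^{N_q\times n}$ with*

$$
\Big(\sum_{k=1}^n(\sigma_k-\widetilde\sigma_k)^2\Big)^{1/2}
\le\big\|\widetilde{\mathbb L}-\Psi_q(L^TEU)\Psi_p^*\big\|_F
\le\varepsilon\,\sigma_1. \tag{2}
$$

Since $\varepsilon\sigma_1\le2\delta\,\|E\|_2\|L\|_2\|U\|_2$, this contains both assertions of [3, Prop. 3.2].

*Proof.* We first show that

$$
\widetilde U=UVSY^*,\qquad \|S^2-I\|_F\le\varepsilon, \tag{3}
$$

for some unitary $V$, isometry $Y$, and $S=\operatorname{diag}(s_1,\dots,s_n)\ge0$. If $P$ is nonsingular, let $VSY^*$ be a thin SVD of $U^{-1}\widetilde U$. Then

$$
\|S^2-I\|_F=\|U^{-1}(\widetilde P-P)U^{-T}\|_F\le\frac{\|\widetilde P-P\|_F}{\sigma_{\min}(P)}\le\varepsilon .
$$

If $P$ is singular, (1) forces $\widetilde P=P$, and the polar decompositions $U=P^{1/2}V^*$ and $\widetilde U=P^{1/2}Y^*$ give (3) with $S=I$. In the same way, $\widetilde L=LWTZ^*$ with $W$ unitary, $Z$ an isometry, $T=\operatorname{diag}(t_1,\dots,t_n)\ge0$, and $\|T^2-I\|_F\le\varepsilon$.

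Set $\Psi_p=YV^*$, $\Psi_q=ZW^*$, and $K=W^*(L^TEU)V$. Then

$$
\widetilde{\mathbb L}=Z(TKS)Y^*,\qquad \Psi_q(L^TEU)\Psi_p^*=ZKY^*, \tag{4}
$$

so the middle term of (2) equals $\|TKS-K\|_F$.

Every $s_j^2$ and $t_i^2$ is at least $1-\varepsilon>1/2$, and for $s,t\ge1/\sqrt2$,

$$
(t^2-1)^2+(s^2-1)^2-2(ts-1)^2=(t-s)^2\big((t+s)^2-2\big)\ge0. \tag{5}
$$

Each row and each column of $K$ has length at most $\|K\|_2=\sigma_1$. Hence

$$
\begin{aligned}
\|TKS-K\|_F^2&=\sum_{i,j}(t_is_j-1)^2|K_{ij}|^2\\
&\le\frac12\sum_i(t_i^2-1)^2\sum_j|K_{ij}|^2+\frac12\sum_j(s_j^2-1)^2\sum_i|K_{ij}|^2
\le\varepsilon^2\sigma_1^2 .
\end{aligned}
$$

This is the second inequality in (2). The matrices $K$ and $TKS$ have singular values $\sigma_k$ and $\widetilde\sigma_k$, respectively, so the first is inequality (A.1), proved in Appendix A. ∎

**Remark 3.1.** The condition $N_p,N_q\ge n$ is implicit in [3], because isometries of the stated sizes cannot exist without it. For nonsingular Gramians it follows from (1), which makes $\widetilde P$ and $\widetilde Q$ positive definite. The bound $\varepsilon\sigma_1$ on the singular value error holds without this condition: append nodes of weight zero, and count missing singular values as zero.

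**Remark 3.2.** For the constant of [3], even (5) is unnecessary. The number $ts$ lies between $t^2$ and $s^2$, so $(ts-1)^2\le(t^2-1)^2+(s^2-1)^2$. The same summation then gives the bound $\sqrt2\,\varepsilon\sigma_1\le 2\delta\sigma_1$.

### 3.3 Connections to earlier arguments

The proof in [3, App. B] describes the quadrature error by additive perturbations $\Delta U$ and $\Delta L$ of the exact factors. It recasts (1) in terms of condition numbers, invokes Sun's theorem [12, Thm. 1.4] to obtain and bound the perturbations, and estimates the three error terms in $(L+\Delta L)^TE(U+\Delta U)$. The analytic work lies in Sun's theorem, which controls the nonlinear map from a positive definite matrix to its triangular factor.

Triangularity plays no part in the statement, however. Once it is given up, the perturbation of each factor is diagonal, and one norm inequality takes the place of Sun's theorem. The three error terms become a single sum. The product $L^TEU$ is never split, which explains why $\sigma_1$ replaces $\|E\|_2\|L\|_2\|U\|_2$. The final step uses the same inequality as [3], where it is drawn from Lidskii's theorem. Appendix A proves it directly.

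Several ingredients are borrowed. Singular values of products $D_1^*KD_2$, with $D_1$ and $D_2$ nearly unitary, were studied by Eisenstat and Ipsen [1], R.-C. Li [6], and C.-K. Li and Mathias [5]; see the survey [4]. We take the viewpoint from these works but use none of their theorems. For nonsingular Gramians, our isometries are the polar factors of the adjoints of the two quotients, and the use of the polar factor as a nearest isometry goes back to Fan and Hoffman [2]. The two linear equations in the proof of Proposition 3.1 are, for finite nodes, the familiar relations between Loewner and shifted Loewner matrices of Mayo and Antoulas [7].

Zhang and Li [14] start from absolute errors in the Gramians and bound the change in the truncated model, a question that we do not address. Padovan [10, Thm. 1] bounds the change in each Hankel singular value when the observability Gramian is replaced by a projection of itself.

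## 4 Refinements and Extensions

### 4.1 Sharpness

Equality can hold throughout (2) for every $\delta\in(0,1)$. Take $n=1$, $E=b=c=1$, and $A=-1/2$, so that $P=Q=\sigma_1=1$. Use the single nodes $\lambda_1=\mathrm i/2$ and $\mu_1=-\mathrm i/2$, with $\rho_1=\phi_1=\sqrt{(1+\varepsilon)/2}$. Then $\widetilde P=\widetilde Q=\widetilde{\mathbb L}=1+\varepsilon$. Thus (1) holds and $\widetilde\sigma_1-\sigma_1=\varepsilon\sigma_1$.

### 4.2 A hypothesis independent of coordinates

Suppose that $P$ and $Q$ are nonsingular. The numbers $s_j^2$ and $t_i^2$ are then the eigenvalues of $P^{-1}\widetilde P$ and $Q^{-1}\widetilde Q$. The proof used (1) only to obtain

$$
\sum_j(s_j^2-1)^2\le\varepsilon^2,\qquad \sum_i(t_i^2-1)^2\le\varepsilon^2. \tag{6}
$$

Proposition 3.2 therefore holds with the weaker assumption (6) in place of (1). A change of state coordinates acts on $P$ and $\widetilde P$ by the same congruence, and likewise on $Q$ and $\widetilde Q$. So (6), like the bound $\varepsilon\sigma_1$, is independent of the coordinates.

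### 4.3 The remaining data matrices

Under the assumptions of Proposition 3.2, the same isometries serve for the other three quantities used by QuadBT. Replacing $E$ by $A$ in the definition of $K$ gives

$$
\|\widetilde{\mathbb M}-\Psi_q(L^TAU)\Psi_p^*\|_F\le\varepsilon\,\|L^TAU\|_2 .
$$

Also, $\widetilde L^*b-\Psi_qL^Tb=Z(T-I)W^*L^Tb$ and $|t_i-1|\le|t_i^2-1|\le\varepsilon$. This and the corresponding identity for $\widetilde U$ give

$$
\|\widetilde L^*b-\Psi_qL^Tb\|_2\le\varepsilon\,\|L^Tb\|_2,\qquad
\|c^T\widetilde U-c^TU\Psi_p^*\|_2\le\varepsilon\,\|c^TU\|_2 .
$$

### 4.4 MIMO systems, discrete time, and time-domain data

With several inputs and outputs, Proposition 3.1 and its proof hold block by block. The proof of Proposition 3.2 uses only (1) and the factorizations of $P$, $Q$, $\widetilde P$, and $\widetilde Q$; the same feature of the original proof is noted in [11]. It therefore applies unchanged to the MIMO, discrete-time, and time-domain formulations in [3, §§4.2, 4.3, and 5]. In each case, $N_p$ and $N_q$ denote the numbers of columns of $\widetilde U$ and $\widetilde L$.

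## 5 Conclusion

Under the accuracy assumption (1), and with at least $n$ nodes per rule, the QuadBT data matrix is, up to isometries, the exact balancing matrix with its rows and columns slightly rescaled. This observation, recorded in (4), reduces the matrix error bound of [3] to a scalar inequality. It also replaces the original estimate by the sharp value $\frac{\delta}{1+\delta}\sigma_1$.

## References

[1] Eisenstat, S.C., Ipsen, I.C.F.: Relative perturbation techniques for singular value problems. SIAM J. Numer. Anal. **32**(6), 1972–1988 (1995)

[2] Fan, K., Hoffman, A.J.: Some metric inequalities in the space of matrices. Proc. Amer. Math. Soc. **6**, 111–116 (1955)

[3] Gosea, I.V., Gugercin, S., Beattie, C.: Data-driven balancing of linear dynamical systems. arXiv:2104.01006 (2021)

[4] Ipsen, I.C.F.: Relative perturbation results for matrix eigenvalues and singular values. Acta Numerica **7**, 151–201 (1998)

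[5] Li, C.-K., Mathias, R.: The Lidskii–Mirsky–Wielandt theorem – additive and multiplicative versions. Numer. Math. **81**, 377–413 (1999)

[6] Li, R.-C.: Relative perturbation theory: I. Eigenvalue and singular value variations. SIAM J. Matrix Anal. Appl. **19**(4), 956–982 (1998)

[7] Mayo, A.J., Antoulas, A.C.: A framework for the solution of the generalized realization problem. Linear Algebra Appl. **425**, 634–662 (2007)

[8] Mirsky, L.: Symmetric gauge functions and unitarily invariant norms. Quart. J. Math. Oxford **11**, 50–59 (1960)

[9] Moore, B.: Principal component analysis in linear systems: Controllability, observability, and model reduction. IEEE Trans. Automat. Control **26**(1), 17–32 (1981)

[10] Padovan, A.: Non-intrusive balancing for data-driven model reduction with oblique projections. arXiv:2610.15219 (2026)

[11] Reiter, S., Werner, S.W.R.: Data-driven balanced truncation for second-order systems with generalized proportional damping. arXiv:2506.10118 (2025)

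[12] Sun, J.-G.: Perturbation bounds for the Cholesky and QR factorizations. BIT **31**(2), 341–352 (1991)

[13] von Neumann, J.: Some matrix-inequalities and metrization of matrix-space. Tomsk Univ. Rev. **1**, 286–300 (1937)

[14] Zhang, L.-H., Li, R.-C.: Quality of approximate balanced truncation. arXiv:2406.05665 (2024)

## Appendix A: The singular value inequality

Let $F,G\in\mathbb C^{n\times n}$ have singular values $f_1\ge\dots\ge f_n$ and $g_1\ge\dots\ge g_n$. Then

$$
\sum_{k=1}^n(f_k-g_k)^2\le\|F-G\|_F^2. \tag{A.1}
$$

This is the Frobenius case of Mirsky's inequality [8], and is equivalent to von Neumann's trace inequality [13]. The following argument by summation by parts is standard.

*Proof.* On expanding both sides, it suffices to show that $|\operatorname{tr}(F^*G)|\le\sum_kf_kg_k$. Take an SVD $F=\sum_kf_kw_kv_k^*$ and put $f_{n+1}=0$. Then

$$
F=\sum_i\alpha_iF_i,\qquad\text{where}\quad \alpha_i=f_i-f_{i+1}\ge0,\quad F_i=\sum_{k\le i}w_kv_k^*.
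$$

Write $G=\sum_j\beta_jG_j$ in the same way. Since $\|G_j\|_2=1$, the number $\operatorname{tr}(F_i^*G_j)=\sum_{k\le i}w_k^*G_jv_k$ has modulus at most $i$. By symmetry, its modulus is also at most $j$. Therefore

$$
|\operatorname{tr}(F^*G)|\le\sum_{i,j}\alpha_i\beta_j\min(i,j)
=\sum_k\Big(\sum_{i\ge k}\alpha_i\Big)\Big(\sum_{j\ge k}\beta_j\Big)=\sum_kf_kg_k. \qquad\blacksquare
$$
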